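\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newenvironment{pf}{\par\noindent\textbf{\emph{Proof:}} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Minimal List Estimation with Unknown Input Observers\\ under Actuator and Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study state estimation for discrete-time linear systems, with input matrix of full column rank, when a fixed unknown set of actuators and sensors carries unbounded attacks. To go beyond the attacks that a single estimate can tolerate, we let the estimator return a list, one entry of which must track the state exponentially, without delay, and with finite gain from noise. For every such plant and every family of possible attack sets, we determine the least list size and, when it is finite, attain it with a bank of unknown input observers. If each actuator alone can stabilize the plant, then, for almost every output matrix with $n_y$ rows, two estimates tolerate fewer than $2n_y/3$ attacked channels and at most $(n_y+1)^2/4$ estimates tolerate $n_y-1$. These bounds are cases of an explicit recursion, which is exact when there are at least two actuators and every square subsystem has an unstable zero. The exact value can exceed the list size of generic static codes.
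\end{abstract}

\section{Introduction}

In a networked control system, commands and measurements travel over links that an adversary may reach. Estimators that survive false data on these links rely on redundancy, and their guarantees end once the adversary holds about half of it. The designer does not choose the size of the attack, so it is useful to know what can still be learned about the state beyond that point.

In \cite{Fawzi,Chong,Shoukry}, it is shown that the state can be reconstructed under $q$ sensor attacks exactly when observability survives the removal of any $2q$ sensors. A version with detectability and noise is given in \cite{Nakahira}. For $q_1$ attacked actuators and $q_2$ attacked sensors, the authors of \cite{Showkat} prove that delayed reconstruction is equivalent to $(2q_1,2q_2)$-sparse strong observability. Our starting point is the work of Yang, Murguia, Kuijper, and Ne\v{s}i\'c \cite{Yang}. They obtain an exponential estimate without delay, for noise-free plants with $n_u$ actuators and $n_y$ sensors, if an Unknown Input Observer (UIO) exists for every choice of $n_y-2q_2$ sensors and $2q_1<n_u$ unknown inputs \cite[Thm.~2]{Yang}, or with all inputs unknown \cite[Thm.~1]{Yang}. These hypotheses force $q_1+q_2\le n_y/2$ and $q_2\le(n_y-n_u)/2$, respectively. Larger attacks have been considered for sensors only. Set-valued estimators are designed in \cite{Niazi}. In \cite{Tan}, the noise-free data are shown to leave finitely many plausible states, at most one per attack set, if observability survives the removal of any $q$ sensors. In coding theory, returning several candidates is known as list decoding \cite{Elias}. A generic linear code with $n_y$ parity checks corrects $q<n_y$ errors with lists of size $\lfloor n_y/(n_y-q)\rfloor$ \cite{BGM}, which meets the generalized Singleton bound of \cite{ST}.

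In this manuscript, we find the least list size for dynamical systems under actuator and sensor attacks. As in \cite{Yang}, the attacked set is constant and the input matrix has full column rank. We run one UIO for each possible attack set, measure how much noise is needed to explain the data by its estimate, and discard an estimate if it is close to a retained one that needs less noise. Theorem~\ref{th:exact} shows that no delay-free exponential estimator with finite noise gain has a smaller worst-case list. Its case of a single estimate contains both estimation theorems of \cite{Yang}, with a converse in the spirit of \cite{Nakahira,Showkat}; our contribution concerns the larger attacks. Theorem~\ref{th:rank} ranks the list so that, under the hypotheses of \cite{Yang}, the first entry keeps the guarantee given there while the whole list tolerates twice as many attacks.

We then compute the list size. Suppose that each actuator alone can stabilize the plant and that $q<n_y$ channels are attacked in total. For almost every output matrix, Theorem~\ref{th:generic} bounds the list size by an explicit function of $n_y$ and $q$. In particular, $L\ge2$ estimates suffice if
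\[
(L+1)q+L-2<Ln_y .
\]
The function is exact if $n_u\ge2$ and every square subsystem has an unstable zero. One might expect the value for generic codes, but this is false: for $q=n_y-1$, it is $\lfloor(n_y+1)^2/4\rfloor$ instead of $n_y$. The reason is that a plant defines one code at each frequency, and the adversary can choose a frequency at which the code is not generic. The main step is therefore a list decoding bound that holds outside a set of codes of codimension two. Theorem~\ref{th:split} treats separate actuator and sensor budgets.

Section~II collects facts about systems with unknown inputs. The estimator and its optimality are the subject of Section~III. Section~IV evaluates the list size for generic sensors, and Section~V concludes.

\section{Preliminaries}

\subsection{Notation}
We write $|v|$ for the Euclidean norm, $\supp(v)$ for the set of indices of nonzero entries, $\#S$ for cardinality, $s_+=\max\{s,0\}$, and $x^+(k)=x(k+1)$. The rows of $C$ indexed by $J$ form $C^J$, and $b_j$ is the $j$-th column of $B$. Transposition does not conjugate. For signals $w,v$ and $\mu\in(0,1)$, let
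\[
\|w,v\|_{\mu,k}:=\sum_{t=0}^{k}\mu^{k-t}\big(|w(t)|+|v(t)|\big).
\]
Let $\mathbb{E}:=\{z\in\mathbb{C}:|z|\ge1\}\cup\{\infty\}$. ``Almost every'' means outside a proper algebraic subset. We use three standard facts about complex varieties \cite{Hartshorne}. Images of constructible sets are constructible. If all fibers of a surjective morphism have dimension at most (at least) $d$, then the dimension of the source exceeds that of the target by at most (at least) $d$. At a general point of an irreducible variety, the rank of the differential of a morphism equals the dimension of its image.

\subsection{Systems with Unknown Inputs}
Consider, on finite horizons $[0,k]$, the solutions $(\xi,\alpha,w,v)$ of
\begin{equation}\label{ui}
\xi(0)=w(0),\qquad \xi^+=\bA\xi+\bB\alpha+w^+,\qquad \bC\xi=v .
\end{equation}
A linear function $F\xi$ is \emph{recoverable} if there are $\kappa>0$ and $\mu\in(0,1)$ such that $|F\xi(k)|\le\kappa\|w,v\|_{\mu,k}$ for all $k$ and all solutions. A complex vector $\xi\in\ker\bC$ is a \emph{hidden mode} at a finite $z\in\mathbb{E}$ if $(zI-\bA)\xi\in\im\bB$, and at $z=\infty$ if $\xi\in\im\bB$. Let $\mathcal{V}$ be the set of initial values $\zeta(0)$ of exponentially decaying solutions $(\zeta,\nu)$ of
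\begin{equation}\label{dual}
\zeta^+=\bA^\top\zeta-\bC^\top\nu^+,\qquad \bB^\top\zeta=0 .
\end{equation}
This is the largest stabilizability subspace of $(\bA^\top,\bC^\top)$ in $\ker\bB^\top$, which is computed by standard linear algebra \cite{TSH}. The next lemma restates classical material \cite{Hautus,TSH} in the form we need.

\begin{lemma}\label{l:ui}
(a) $F\xi$ is recoverable if and only if $\im F^\top\subseteq\mathcal{V}+\im\bC^\top$.
(b) If $F\xi$ is recoverable, then $F$ annihilates all hidden modes.
(c) The whole state is recoverable if and only if there is no nonzero hidden mode. In this case, there are matrices $M,E,T$ and a Schur matrix $\Phi$ such that $\xi^+=\bA\xi+\bB\alpha+d$ implies
\begin{equation}\label{id}
\xi^+=\Phi\xi+M\bC\xi+E\bC\xi^++Td .
\end{equation}
\end{lemma}
\begin{pf}
(a) Let $p^\top$ be a row of $F$. Express $w,v$ through the free signals $\xi,\alpha$ and compare coefficients. The identity
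\[
p^\top\xi(k)=\sum_{t=0}^k\big(\zeta(t)^\top w(k-t)+\nu(t)^\top v(k-t)\big)
\]
holds for all solutions exactly when $p=\zeta(0)+\bC^\top\nu(0)$ and \eqref{dual} holds at times $0,\dots,k-1$. This gives sufficiency. If $F\xi$ is recoverable, the Hahn--Banach theorem gives such an identity for each $k$, with $|\zeta(t)|,|\nu(t)|\le\kappa\mu^t$. A diagonal subsequence as $k\to\infty$ gives necessity.

(b) For finite $z$, apply the definition to the real and imaginary parts of $\xi(k)=z^k\xi$. Only $w(0)$ contributes to the bound, so $|F\xi|\le2\kappa\mu^k|\xi|$ for all $k$. For $z=\infty$, take $\xi(0)=0$, $\xi(1)=\xi$, and $w=v=0$.

(c) Necessity follows from (b). If there is no nonzero hidden mode, then $\ker\bC\bB=\ker\bB$. Hence $E:=\bB(\bC\bB)^\dagger$, where $\dagger$ denotes the pseudoinverse, and $T:=I-E\bC$ satisfy $T\bB=0$. If $T\bA\xi=z\xi$ and $\bC\xi=0$, then $(zI-\bA)\xi\in\im\bB$. Thus $(T\bA,\bC)$ is detectable and $\Phi:=T\bA-M\bC$ is Schur for some $M$. Now \eqref{id} follows from $\xi^+=T\xi^++E\bC\xi^+$, and it implies recoverability.
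\end{pf}

\section{Estimation}

Consider the system
\begin{equation}\label{plant}
x^+=Ax+B(u+a_u)+w^+,\qquad y=Cx+a_y+v,
\end{equation}
with $x\in\mathbb{R}^n$, known input $u\in\mathbb{R}^{n_u}$, output $y\in\mathbb{R}^{n_y}$, attack $a=(a_u,a_y)$, and noise $w,v$ of unknown size. Throughout, $B$ has full column rank $n_u\ge1$. The estimator has an initial guess $\hat x_0$, and we put $w(0):=x(0)-\hat x_0$. The $N:=n_u+n_y$ actuators and sensors are called \emph{channels}. Let $\cW$ be a nonempty family of sets of channels.

\begin{assumption}\label{as}
There is an unknown constant set $W\in\cW$ with $\supp(a(k))\subseteq W$ for all $k\ge0$.
\end{assumption}

The setting of \cite{Yang} is the family $\cW(q_1,q_2)$ of all sets with $\min\{q_1,n_u\}$ actuators and $\min\{q_2,n_y\}$ sensors.

The \emph{data} at time $k$ are $\hat x_0$, $u(0),\dots,u(k-1)$, and $y(0),\dots,y(k)$. A \emph{$W$-explanation} of the data is a solution $(x,a,w,v)$ of \eqref{plant} on $[0,k]$ with $a$ supported in $W$. Its \emph{$\mu$-cost} is $\|w,v\|_{\mu,k}$. An \emph{$L$-estimator} for $\cW$ maps the data to a set $\cX(k)$ of at most $L$ points so that, for some constants $\bar c>0$ and $\lambda\in(0,1)$,
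\begin{equation}\label{goal}
\dist\big(x(k),\cX(k)\big)\le\bar c\,\|w,v\|_{\lambda,k}
\end{equation}
for all $k$ and all solutions satisfying Assumption~\ref{as}. Without noise, the right side is $\bar c\lambda^k|x(0)-\hat x_0|$, which for $L=1$ is the guarantee of \cite{Yang}.

Given $W$, let $B_W$ consist of the columns $b_j$ of its actuators and let $J=J(W)$ be the set of sensors outside $W$. We say that $W$ \emph{admits a UIO} if $(A,B_W,C^J)$ has no nonzero hidden mode. This is the usual existence condition \cite{Hautus}, and it passes to subsets of $W$.

\subsection{Separated Sequences}

For sets $W_1,\dots,W_g$, $g\ge2$, we describe the differences $\xi=(x_i-x_g)_{i<g}$ between explanations of the same data. Let $\mathcal{A}_u$ and $\mathcal{A}_y$ be the spaces of tuples $(a_{u,i}-a_{u,g})_{i<g}$ and $(a_{y,i}-a_{y,g})_{i<g}$ with $\supp(a_i)\subseteq W_i$ for $i\le g$. Let $\Pi$ be the orthogonal projector onto $\mathcal{A}_y^\perp$. The \emph{comparison system} is \eqref{ui} with
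\[
\bA=I_{g-1}\otimes A,\qquad \im\bB=(I_{g-1}\otimes B)\mathcal{A}_u,\qquad \bC=\Pi(I_{g-1}\otimes C).
\]
We say that $W_g$ is \emph{tied} to $W_i$ in $(W_1,\dots,W_g)$ if the $i$-th block of $\xi$ is recoverable. By Lemma~\ref{l:ui}(a), this is a subspace inclusion. A sequence $(W_1,\dots,W_l)$ is \emph{separated} if, for all $i<g\le l$, the set $W_g$ is not tied to $W_i$ in $(W_1,\dots,W_g)$. Allowing repetitions, define
\[
\ell(\cW):=\sup\{l:\text{some sequence of $l$ members of $\cW$ is separated}\}.
\]

\begin{lemma}\label{l:tie}
$W_g$ is tied to $W_i$ if and only if there are $\kappa>0$ and $\mu\in(0,1)$ such that any $W_j$-explanations of the same data, $j=1,\dots,g$, with $\mu$-costs $\rho_j$, satisfy
\begin{equation}\label{tie}
|x_i(k)-x_g(k)|\le\kappa\max_{j\le g}\rho_j .
\end{equation}
Consequently, every subsequence of a separated sequence is separated.
\end{lemma}
\begin{pf}
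The differences of explanations solve the comparison system with noise $(w_j-w_g)_{j<g}$ and $-\Pi(v_j-v_g)_{j<g}$, whose cost is at most $2g\max_j\rho_j$. So a tie implies \eqref{tie}.

Conversely, take a solution of the comparison system. Choose attacks supported in the $W_j$ whose actuator differences produce $\bB\alpha$ and whose sensor differences equal $-(I-\Pi)(I\otimes C)\xi$. Let the $g$-th attack generate the data at zero cost, and put $x_j=x_g+\xi_j$. These are explanations of the same data whose noises are the $j$-th blocks of $w$ and $-v$. So \eqref{tie} implies a tie. Finally, \eqref{tie} remains true when further sets are inserted.
\end{pf}

\subsection{Multi-Observer List Estimator}

Suppose that every $W\in\cW$ admits a UIO. With the matrices of Lemma~\ref{l:ui}(c) for $(A,B_W,C^J)$, we run
\begin{equation}\label{obs}
\hat x_W^+=\Phi_W\hat x_W+M_Wy^J+E_W(y^J)^++T_WBu,\qquad \hat x_W(0)=\hat x_0,
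\end{equation}
together with the scalar monitor
\begin{equation}\label{mon}
r_W^+=\mu r_W+\dist\big(\hat x_W^+-A\hat x_W-Bu,\ \im B_W\big)+\big|(y^J)^+-C^J\hat x_W^+\big|,
\end{equation}
where $r_W(0)=|y^J(0)-C^J\hat x_0|$. Whether or not $W$ is the attacked set, $\hat x_W$ is the state of a $W$-explanation with $\mu$-cost $r_W(k)$. Choose $\mu<1$ above the spectral radii of all $\Phi_W$, and take $\mu$ and $\kappa$ large enough that \eqref{tie} holds for each of the finitely many ties in sequences of distinct members of $\cW$.

At time $k$, scan $\cW$ in nondecreasing order of $r_W(k)$, and keep $W$ if
\begin{equation}\label{rule}
|\hat x_W(k)-\hat x_{W'}(k)|>\kappa\,r_W(k)\quad\text{for every $W'$ kept earlier in the scan.}
\end{equation}
The list $\cX(k)$ consists of the estimates kept. Monitors with forgetting are familiar from supervisory observers \cite{Supervisory}, and \eqref{rule} adapts a greedy rule for the weighted center problem \cite{Plesnik}.

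\begin{theorem}\label{th:exact}
Consider system \eqref{plant} under Assumption~\ref{as}.
\begin{itemize}
\item[(a)] $\ell(\cW)$ is finite if and only if every $W\in\cW$ admits a UIO, and then $\ell(\cW)\le\#\cW$. Moreover, $\ell(\cW)=1$ if and only if $W\cup W'$ admits a UIO for all $W,W'\in\cW$.
\item[(b)] If $\ell(\cW)$ is finite, then \eqref{obs}--\eqref{rule} is an $\ell(\cW)$-estimator.
\item[(c)] There is no $L$-estimator with $L<\ell(\cW)$.
\end{itemize}
\end{theorem}
\begin{pf}
(a) Up to zero output rows, the comparison system of $(W,W')$ is $(A,B_{W\cup W'},C^{J(W\cup W')})$. By Lemma~\ref{l:ui}(c), the pair is tied exactly when $W\cup W'$ admits a UIO. This settles the case $\ell=1$. It also shows that a set admitting a UIO occurs at most once in a separated sequence. If $W$ admits no UIO, then $(W,\dots,W)$ is separated for every length, since its comparison system consists of decoupled copies of that of $(W,W)$.

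(b) Let $W_1,\dots,W_l$ be the sets kept, in order. For $g\le l$, the largest cost among the first $g$ explanations is $r_{W_g}(k)$. By \eqref{rule}, inequality \eqref{tie} fails for every $i<g$. So the sequence is separated, and $l\le\ell(\cW)$.

Let $W$ be as in Assumption~\ref{as} and $e=\hat x_W-x$. From \eqref{id},
\[
e^+=\Phi_We+M_Wv^J+E_W(v^J)^+-T_Ww^+,\qquad e(0)=-w(0),
\]
so $|e(k)|$ is at most a constant times $\|w,v\|_{\mu,k}$. The last two terms of \eqref{mon} sum to at most $|e^+-Ae+w^+|+|v^+-Ce^+|$. Hence $r_W(k)$ is at most a constant times $\sum_{t\le k}(k-t+1)\mu^{k-t}(|w(t)|+|v(t)|)$. Whether or not $W$ is kept,
\[
\dist(x(k),\cX(k))\le|e(k)|+\kappa r_W(k),
\]
and \eqref{goal} follows for any $\lambda\in(\mu,1)$.

(c) Let an estimator satisfy \eqref{goal}, and let $(W_1,\dots,W_l)$ be separated, $l\ge2$. Take $u=0$ and $\hat x_0=0$, and use $\lambda$-costs. A \emph{scenario} consists of an output and a $W_h$-explanation of it for each $h\le l$. Scenarios on the same horizon form a vector space. Prepending zeros to a scenario changes neither its final states nor its costs.

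Let $P=\binom l2$. For $j=2,\dots,l$ in turn, we choose a number $\theta_j$ and scenarios $\mathcal{S}_{ij}$, $i<j$. Put
\[
\beta_h:=P\Big(P+\sum_{i<j<h}\text{cost of the $h$-th explanation in }\mathcal{S}_{ij}\Big).
\]
The numbers $\beta_1,\dots,\beta_j$ are known before stage $j$. Choose $\theta_j>2\bar c(\beta_i+\beta_j)$ for all $i<j$. Since $W_j$ is not tied to $W_i$, Lemma~\ref{l:tie} and scaling give explanations for $W_1,\dots,W_j$, with costs at most one, whose $i$-th and $j$-th final states are at distance $\theta_j$. Complete them to $\mathcal{S}_{ij}$ by taking $x=0$, $a=0$, $w=0$, $v=y$ for $h>j$.

Bring all scenarios to a common horizon $k$, and form $\sum\tau_{ij}\mathcal{S}_{ij}$ with $\tau_{ij}$ independent and uniform in $\{0,\dots,P\}$. Its $h$-th explanation costs at most $\beta_h$. Given the other coefficients, at most one value of $\tau_{ij}$ yields $|x_i(k)-x_j(k)|<\theta_j/2$. The probability that this happens for some pair is thus at most $P/(P+1)$. So, for some choice,
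\[
|x_i(k)-x_j(k)|>\bar c(\beta_i+\beta_j)\quad\text{for all }i<j .
\]
By \eqref{goal}, $\cX(k)$ meets each of the $l$ disjoint closed balls with centers $x_i(k)$ and radii $\bar c\beta_i$.
\end{pf}

\subsection{Ranked Lists}

One estimator can be optimal for several attack budgets at once.

\begin{theorem}\label{th:rank}
Let $\cW_1,\dots,\cW_m$ be families such that each member of $\cW_s$ is contained in a member of $\cW_{s+1}$, and let every member of $\cW_m$ admit a UIO. Then there are nested lists $\cX_1(k)\subseteq\dots\subseteq\cX_m(k)$ such that each $\cX_s$ is an $\ell(\cW_s)$-estimator for $\cW_s$.
\end{theorem}
\begin{pf}
Take $\cX_m$ from Theorem~\ref{th:exact}. Suppose that $\cX_{s+1}$ satisfies \eqref{goal} with constants $\bar c,\lambda$. Run \eqref{obs}--\eqref{rule} for $\cW_s$ with $\mu\ge\lambda$, and form $\cX_s(k)$ by moving each kept estimate $\hat x_{W'}(k)$ to a nearest point of $\cX_{s+1}(k)$. This estimate belongs to an explanation that is admissible for $\cW_{s+1}$, so it moves by at most $\bar c\,r_{W'}(k)$. For the attacked set $W\in\cW_s$, there is a kept $W'$ with $r_{W'}(k)\le r_W(k)$ and $|\hat x_W(k)-\hat x_{W'}(k)|\le\kappa r_W(k)$. Therefore $\dist(x(k),\cX_s(k))\le|e(k)|+(\kappa+\bar c)r_W(k)$, and we conclude as before.
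\end{pf}

\begin{remark}
The hypotheses of \cite[Thms.~1, 2]{Yang} imply that every member of $\cW(2q_1,2q_2)$ admits a UIO, where $q_1=n_u$ for the first theorem. Take $\cW_1=\cW(q_1,q_2)$ and $\cW_2=\cW(2q_1,2q_2)$. Then $\cX_1$ is a single estimate that satisfies the conclusion of \cite{Yang}, also with noise, and $\cX_2$ remains valid when both budgets are doubled.
\end{remark}

\noindent\textbf{Example 1:} The plant of \cite[Example~1]{Yang} is
\[
A=\begin{bmatrix}0.2&0.5\\0.2&0.7\end{bmatrix},\qquad B=\begin{bmatrix}1\\2\end{bmatrix},\qquad C=\begin{bmatrix}1&1&3&2\\3&1&2&1\end{bmatrix}^\top .
\]
It is shown there to tolerate attacks on the actuator and one sensor. The entries of $CB$ are nonzero, and the four single-sensor subsystems have zeros $3/70$, $-1/30$, $-1/14$, and $-1/10$. Hence two members of $\cW(1,q_2)$ are tied if they leave a common sensor unattacked. If the unattacked sets are pairwise disjoint, then $\bC=0$ and there are no ties. So $\ell(\cW(1,q_2))=1,2,4$ for $q_2=1,2,3$. In a ranked list of four estimates, the first is valid under one sensor attack, one of the first two under two, and one of the four under three.

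\section{List Size for Generic Sensors}

\subsection{A Recursion}

For integers $\delta\ge1$ and $c\ge0$, let $f_\delta(c)=0$ if $c<\delta$, and otherwise
\begin{equation}\label{rec}
f_\delta(c):=\max_{1\le t\le \lfloor c/\delta\rfloor}\big\{t+f_\delta\big(c-t\delta+(t-2)_+\big)\big\}.
\end{equation}
We use the following description. A \emph{move} of weight $t\ge1$ raises a level $c$ to
\[
\varphi_t(c):=t\delta+\big(c-(t-2)_+\big)_+ .
\]
A \emph{program} is a sequence of moves started at level zero. Since $\varphi_t(c')\le c$ exactly when $t\delta\le c$ and $c'\le c-t\delta+(t-2)_+$, the number $f_\delta(c)$ is the largest total weight of a program ending at a level at most $c$. In particular, it is nondecreasing in $c$ and nonincreasing in $\delta$.

\begin{lemma}\label{l:f}
(a) $f_1(c)=\lfloor(c+1)^2/4\rfloor$, and $f_\delta(c)\le L$ whenever $(L+1)\delta>c+(L-2)_+$.
(b) Let $c_1,\dots,c_m\ge\delta$, and suppose that some nonempty $I\subseteq\{1,\dots,m\}$ satisfies
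\begin{equation}\label{ineq}
\sum_{i\in I}c_i\le c,\qquad \sum_{i=1}^mc_i\le c+(\#I-2)_+ .
\end{equation}
Then $\sum_if_\delta(c_i)\le f_\delta(c)$.
\end{lemma}
\begin{pf}
(a) For $c\ge2$, we have $f_1(c)=\max\{1+f_1(c-1),\,c+f_1(c-2)\}$, and the formula follows by induction. A program with weights $t_1,\dots,t_r$ and total $l$ ends at a level at least $l\delta-\sum_{s\ge2}(t_s-2)_+\ge l\delta-(l-3)_+$. The last expression is nondecreasing in $l$ and exceeds $c$ for $l=L+1$.

(b) Each $\varphi_t$ is nondecreasing and $1$-Lipschitz. So the rise caused by a sequence of moves does not grow when its starting level is increased. Take an optimal program for each $c_i$. Since $\varphi_t(0)=t\delta$, we may assume that its first move has weight one. Run the programs with $i\notin I$ in succession, reaching a level at most $c_0:=\sum_{i\notin I}c_i$. Make one move of weight $t=\#I$, reaching a level between $\delta$ and $\varphi_t(c_0)$. Then run the programs with $i\in I$ without their first moves; each adds at most $c_i-\delta$. The total weight is $\sum_if_\delta(c_i)$. The final level is at most $\sum_{i\in I}c_i+(c_0-(t-2)_+)_+$, which is at most $c$ by \eqref{ineq}.
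\end{pf}

\subsection{The Codes of a Plant}

Put $P_z=zI-A$ and $P_\infty=I$. The \emph{code} of the plant at $z\in\mathbb{E}$ is
\[
\cC_z:=\{(\alpha,-C\xi):P_z\xi=B\alpha\}\subseteq\mathbb{C}^N .
\]
We call its elements \emph{words}. A \emph{configuration} for $(W_1,\dots,W_g)$ is a tuple $(a_1,\dots,a_g)$ with $\supp(a_i)\subseteq W_i$ whose members are congruent modulo $\cC_z$ for some common $z\in\mathbb{E}$.

\begin{lemma}\label{l:conf}
Let $(A,C)$ be detectable. If some configuration has $a_i\ne a_g$, then $W_g$ is not tied to $W_i$. If all configurations are constant, then $W_g$ is tied to every $W_i$, $i<g$.
\end{lemma}
\begin{pf}
By detectability and the rank of $B$, a word and its state $\xi$ determine each other linearly. The hidden modes of the comparison system are exactly the vectors whose blocks are the states of the words $a_i-a_g$ of a configuration. Apply Lemma~\ref{l:ui}(b),(c).
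\end{pf}

We call an $n_u$-dimensional subspace $\cC\subseteq\mathbb{C}^N$ \emph{regular} if the following conditions hold.

\smallskip
\textbf{(r$_1$)} There is at most one set of $n_u$ channels on which some nonzero word of $\cC$ vanishes.

\smallskip
\textbf{(r$_2$)} Let $a_1,\dots,a_m$, $m\ge2$, be distinct and congruent modulo $\cC$, with $\supp(a_i)\subseteq V_i$ and $\#V_i<n_y$. Then $c_i=n_y-\#V_i$ and $c=n_y-\#\bigcap_iV_i$ satisfy \eqref{ineq} for some nonempty $I$.

\smallskip
For a generic code, the stronger inequality $\sum_ic_i\le c$ follows from \cite{BGM}. It can fail on a hypersurface, however, and a curve $z\mapsto\cC_z$ cannot be expected to avoid a hypersurface. The weaker condition \eqref{ineq} has a smaller exceptional set.

\begin{lemma}\label{l:codim}
The subspaces that are not regular form a constructible set of codimension at least two in the Grassmannian.
\end{lemma}
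\begin{pf}
Write $\cC=\ker H$, where $H\in\mathbb{C}^{n_y\times N}$ has full row rank and columns $h_j$. This parametrization preserves codimension. Condition (r$_1$) says that at most one maximal minor of $H$ vanishes. These minors are distinct irreducible polynomials, so (r$_1$) fails in codimension two. Under (r$_1$), nonzero words have at least $n_y$ nonzero entries. The sets $V_i$ in (r$_2$) are then distinct, so only finitely many tuples $(V_i)$ occur.

Fix a tuple for which \eqref{ineq} fails for every $I$; in particular, $\sum_ic_i>c$. Consider the quasi-affine variety of pairs $(H,a)$ such that $H$ satisfies (r$_1$), the $a_i$ are distinct, $\supp(a_i)\subseteq V_i$, and $Ha_1=\dots=Ha_m$. Suppose that its projection to $H$ has codimension at most one. Then there is a point $(H,a)$ whose tangent space projects onto a subspace $\mathcal{T}\subseteq\mathbb{C}^{n_y\times N}$ of codimension at most one. We derive a contradiction at this point.

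Define
\[
\Lambda:=\Big\{\eta\in(\mathbb{C}^{n_y})^m:\ \sum_i\eta_i=0,\ \ \eta_i^\top h_j=0\text{ for }j\in V_i\Big\}.
\]
This is the annihilator of the image of the map that sends $(a_i')$, with $\supp(a_i')\subseteq V_i$, to $(Ha_i')$ modulo constant tuples. The kernel of that map contains $a$ and all constant tuples supported in $\bigcap_iV_i$. Therefore
\begin{equation}\label{dim}
\dim\Lambda\ge(m-1)n_y-\sum_i\#V_i+\#\bigcap_iV_i+1=\sum_ic_i-c+1\ge2 .
\end{equation}
Let $\Omega(\eta):=\sum_i\eta_ia_i^\top$. For a tangent vector $(\dot H,\dot a)$, the vector $\dot Ha_i+H\dot a_i$ is independent of $i$, and $\supp(\dot a_i)\subseteq V_i$. Pairing with $\eta\in\Lambda$ gives $\sum_i\eta_i^\top\dot Ha_i=0$. Thus $\Omega(\eta)$ annihilates $\mathcal{T}$, and on $\Lambda$ we have $\Omega(\eta)=\beta(\eta)\Omega_0$ for a fixed matrix $\Omega_0$ and a linear form $\beta$.

For $d\in\mathbb{C}^N$, put $d*\eta:=((d^\top a_i)\eta_i)_i$. If $\eta\in\Lambda$, then $d*\eta\in\Lambda$ exactly when $\Omega(\eta)d=0$. If a subspace $\Lambda'\subseteq\Lambda$ is invariant under $\eta\mapsto d*\eta$, it is invariant under all polynomials in this operator. Lagrange interpolation then gives
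\begin{equation}\label{level}
\sum_{i\in G}\eta_i=0\quad\text{for all $\eta\in\Lambda'$ and each level set $G$ of $i\mapsto d^\top a_i$.}
\end{equation}

\emph{Case 1: $\Omega$ vanishes on $\Lambda$, or $\rank\Omega_0\ge2$.} The space $\Lambda':=\Lambda\cap\ker\Omega$ is nonzero by \eqref{dim}. We claim that it is invariant for every $d$. This is clear if $\Omega$ vanishes on $\Lambda$. Otherwise, for $\eta\in\Lambda'$, the symmetry $\Omega(d*\eta)d'=\Omega(d'*\eta)d$ reads
\[
\beta(d*\eta)\,\Omega_0d'=\beta(d'*\eta)\,\Omega_0d .
\]
Choosing $d'$ with $\Omega_0d'\notin\mathbb{C}\Omega_0d$ gives $\beta(d*\eta)=0$, as claimed. Now take $d$ with all $d^\top a_i$ distinct. Then \eqref{level} gives $\Lambda'=0$, a contradiction.

\emph{Case 2: $\beta\ne0$ and $\Omega_0=\psi\theta^\top$ with $\psi,\theta\ne0$.} For $\eta\in\Lambda$, we have $\Omega(\eta)H^\top=\sum_i\eta_i(Ha_i)^\top=0$, so $H\theta=0$. Also, $(h_j^\top\eta_i)(a_i)_j=0$ for all $i,j$, and summing over $i$ gives $(h_j^\top\psi)\theta_j=0$. Thus $S:=\supp(\theta)$ supports a nonzero word, and the columns indexed by $S$ lie in the hyperplane $\ker\psi^\top$. By (r$_1$), $\#S=n_y$ and $S$ indexes the only vanishing minor. Consequently these columns span $\ker\psi^\top$, the words supported in $S$ are the multiples of $\theta$, and $\psi^\top h_j\ne0$ for $j\notin S$.

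The space $\Lambda$ is invariant for each $d$ with $\theta^\top d=0$. So \eqref{level} holds on $\Lambda$ for each class $G$ of indices whose vectors $a_i$ agree modulo $\mathbb{C}\theta$. Fix such a class, $\eta\in\Lambda$, and $j\in S$. The numbers $(a_i)_j$, $i\in G$, are distinct, so $j\in V_i$ for all but at most one $i\in G$. Hence $\eta_i^\top h_j=0$ for all but at most one $i\in G$, and by \eqref{level} for all of them. It follows that every $\eta_i$ is a multiple of $\psi$. It must vanish unless $i$ belongs to $I:=\{i:V_i\subseteq S\}$. Since $\Lambda\ne0$ and $\sum_i\eta_i=0$, the set $I$ is nonempty and $\dim\Lambda\le\#I-1$. With \eqref{dim}, this is the second inequality in \eqref{ineq}.

For distinct $i,i'\in I$, the word $a_i-a_{i'}$ is a nonzero multiple of $\theta$, so $V_i\cup V_{i'}=S$. The sets $S\setminus V_i$, $i\in I$, of sizes $c_i$, are therefore disjoint subsets of $S\setminus\bigcap_{i=1}^mV_i$, which has size $c$. This is the first inequality in \eqref{ineq}, contrary to the choice of $(V_i)$.
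\end{pf}

\begin{lemma}\label{l:avoid}
Let $(A,b_j)$ be stabilizable for every $j$. For almost every $C$, the pair $(A,C)$ is detectable and $\cC_z$ is regular for all $z\in\mathbb{E}$.
\end{lemma}
\begin{pf}
It suffices to treat complex $C$, since a nonzero polynomial cannot vanish on all real matrices. Let $\cZ$ be the set of $N\times n_u$ matrices of full column rank whose image is not regular. It has codimension at least two by Lemma~\ref{l:codim}. It is invariant under nonzero row scalings and under right multiplication by invertible matrices. By the latter invariance, the set of $\Gamma$ with $[I;\Gamma]\in\cZ$ also has codimension at least two.

If $P_z$ is invertible, then $\cC_z=\im[I;-CP_z^{-1}B]$, and $C\mapsto CP_z^{-1}B$ is a linear surjection. The bad matrices $C$ thus have codimension at least two for each such $z$. As $z$ ranges over a curve, their union is constructible of codimension at least one.

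It remains to consider the finitely many eigenvalues $z\in\mathbb{E}$ of $A$. By hypothesis, $P_z$ has rank $n-1$, and its left null vector $\omega$ satisfies $\omega^\top b_j\ne0$ for all $j$. In particular, detectability holds for almost every $C$. The solutions $(\xi,\alpha)$ of $P_z\xi=B\alpha$ have a basis $[X;\Theta]$ with $n_u$ columns. Here $X$ has full column rank and $\im\Theta=\ker\omega^\top B$. Then $\cC_z=\im[\Theta;-CX]$ has dimension $n_u$ under detectability, and $C\mapsto CX$ is surjective. Suppose that $[\Theta;\Gamma]\in\cZ$ for a set of $\Gamma$ of full dimension. By the two invariances, the same holds with $\Theta$ replaced by any matrix of rank $n_u-1$ whose left null vector has no zero entry. These matrices form a set of dimension $n_u^2-1$, so $\cZ$ would have codimension at most one, a contradiction.
\end{pf}

\subsection{Exact List Size}

Case (i) below allows any split of the attack between actuators and sensors. Case (ii) is the setting of complete UIOs in \cite{Yang}.

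\begin{theorem}\label{th:generic}
Suppose that either
\begin{itemize}
\item[(i)] $W_0=\emptyset$ and $(A,b_j)$ is stabilizable for every $j$, or
\item[(ii)] $W_0$ is the set of all actuators and $(A,B)$ is stabilizable.
\end{itemize}
Let $\#W_0\le q<n_y$, and let $\cW$ consist of all sets of $q$ channels containing $W_0$. Then almost every $C$ has the following property:
\begin{equation}\label{main}
\ell(\cW)\le f_{n_y-q}(n_y-\#W_0),
\end{equation}
and equality holds if $n_u\ge2$ and no set of $n_y$ channels containing $W_0$ admits a UIO.
\end{theorem}
\begin{pf}
In case (ii), all inputs are unknown under every hypothesis. Replacing $A$ by a Schur matrix $A+BK_0$ then changes neither the ties nor the existence of the UIOs in question. So in both cases we may take $C$ as in Lemma~\ref{l:avoid}. Put $\delta=n_y-q$.

\emph{Upper bound.} We show by induction that a separated sequence of length $g$ satisfies $g\le f_\delta(c)$, where $c=n_y-\#\bigcap_iW_i$. For $g=1$, we have $f_\delta(\delta)=1$. For $g\ge2$, Lemma~\ref{l:conf} gives a nonconstant configuration. Partition the indices into classes $G_1,\dots,G_m$, $m\ge2$, according to the value of $a_i$. The value on $G_s$ is supported in $V_s:=\bigcap_{i\in G_s}W_i$, and $c_s:=n_y-\#V_s\ge\delta$. Each class indexes a shorter separated sequence. By induction, (r$_2$), and Lemma~\ref{l:f}(b),
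\[
g=\sum_s\#G_s\le\sum_sf_\delta(c_s)\le f_\delta(c).
\]
Since $c\le n_y-\#W_0$, this proves \eqref{main}.

\emph{Lower bound.} Let $K$ be any set of $n_u$ channels outside $W_0$. Its complement admits no UIO, so some $\cC_z$ contains a nonzero word $\theta$ vanishing on $K$. By (r$_1$), no nonzero word of this code vanishes on another set of $n_u$ channels. In particular, $\theta_j\ne0$ for $j\notin K$.

Take an optimal program for $f_\delta(n_y-\#W_0)$. Since $\varphi_2=\varphi_1\circ\varphi_1$, we may assume that no move has weight two. For each move of weight $t$, we append $t$ sets to a separated sequence. We specify each $W_i$ by its complement $S_i$, which has $n_u+\delta$ channels. At level $c$, all complements chosen so far lie in a set $R$ of $n_u+c$ channels outside $W_0$. Initially $R$ is any such set with $c=0$. There is always room for $R$, because the level never exceeds $n_y-\#W_0$. Note that words $\gamma_i\in\cC_z$ and a vector $b$ with $\gamma_i=b$ on $S_i$ give the configuration $a_i=\gamma_i-b$. In each move, we give all earlier sets the word zero and put $b=0$ on $R$. By Lemma~\ref{l:conf}, it suffices to give the new sets distinct nonzero words.

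For $t=1$, choose $K\subseteq R$ and a set $D$ of $\delta$ new channels. Give $K\cup D$ the word $\theta$, put $b=\theta$ on $D$, and add $D$ to $R$.

For $t\ge3$, choose disjoint sets $K,D_1,\dots,D_t$ with
\[
\#K=n_u,\qquad \#D_i=\delta,\qquad \#(K\cap R)\le n_u-2,\qquad \#(D_i\cap R)\le1,
\]
using $\min\{n_u+c,\,n_u-2+t\}$ channels of $R$. This takes $t\delta-\min\{c,t-2\}=\varphi_t(c)-c$ new channels. Choose $K'$ with $K\cap R\subseteq K'\subseteq K$ and $\#K'=n_u-2$, and choose $j_i\in D_i$ with $D_i\cap R\subseteq\{j_i\}$. In the code associated with $K$, the words vanishing on $K'$ form a space of dimension at least two. Take one, $\gamma$, that is not a multiple of $\theta$. Give $K\cup D_i$ the word
\[
\gamma^{(i)}:=\gamma-(\gamma_{j_i}/\theta_{j_i})\,\theta ,
\]
and put $b=\gamma$ on $K$ and $b=\gamma^{(i)}$ on $D_i$. This agrees with $b=0$ on $R$. The words $\gamma^{(i)}$ are nonzero. They are distinct, since $\gamma^{(i)}=\gamma^{(i')}$ would vanish on the $n_u$ channels $K'\cup\{j_i,j_{i'}\}\ne K$. Adding the new channels to $R$ completes the move.
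\end{pf}

\begin{remark}\label{r:open}
For every $n>n_u$, there is a nonempty open set of plants in which each set $W$ of $n_y$ channels has a nonzero hidden mode at a finite $z$. Indeed, $(A,B_W,C^J)$ is square, with $j\le n_u$ inputs. Its zero polynomial $\det(zI-A)\det(C^J(zI-A)^{-1}B_W)$ has degree $n-j\ge1$ and no root at the origin whenever $A$ is invertible and all minors of $CB$ and $CA^{-1}B$ are nonzero. Multiplying $A$ by a large number moves all roots outside the closed unit disk, and this persists under small perturbations. So \eqref{main} cannot be improved for $n_u\ge2$. Also, a set of more than $n_y$ channels never admits a UIO, because $C^JB_W$ has more columns than rows. No finite list tolerates such a set.
\end{remark}

\noindent\textbf{Example 2:} Let $n_u=2$, $n_y=3$, and $q=2$. A generic code needs three candidates, whereas $f_1(3)=4$. To see the fourth, let $A$ have a simple real eigenvalue $z>1$ with eigenvector $\eta$, and take $\xi\notin\mathbb{R}\eta$ with $(zI-A)\xi\in\im B$. For $u=0$, the output $y(k)=z^kC\xi$ is produced by the state $z^k\xi$ under an attack on both actuators. For each row $C^i$ of $C$, it is also produced by the state $z^k(C^i\xi/C^i\eta)\eta$ under an attack on the other two sensors. These four states are distinct for almost every $C$. For $n_u=n_y=10$, case (i) gives the following values.
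\begin{center}
\begin{tabular}{l|cccccc}
attacked channels $q$ & 4&5&6&7&8&9\\\hline
number of attack sets & 4845&15504&38760&77520&125970&167960\\
list size $f_{10-q}(10)$ & 1&2&2&3&6&30\\
static value $\lfloor10/(10-q)\rfloor$ & 1&2&2&3&5&10
\end{tabular}
\end{center}

\subsection{Separate Actuator and Sensor Budgets}

We return to $\cW(q_1,q_2)$, with $q_1\le n_u$ and $q_2\le n_y$. For $L\ge1$, let
\[
m_L:=\min\{(L+1)q_1,\ Ln_u\}+(L+1)q_2 .
\]

\begin{theorem}\label{th:split}
(a) Let $(A,b_j)$ be stabilizable for every $j$, and let $m_L+(L-2)_+<Ln_y$. Then, for almost every $C$, \eqref{obs}--\eqref{rule} is an $L$-estimator for $\cW(q_1,q_2)$.

(b) Let $q_1+q_2<n_y$ and $m_L\ge Ln_y$, and let every set of $n_y$ channels have a nonzero hidden mode at a finite $z\in\mathbb{E}$, as in Remark~\ref{r:open}. Then there are $L+1$ noise-free trajectories, with attacks admissible for $\cW(q_1,q_2)$ and the same input and output, whose states are at mutual distance at least one at all times. Hence no list of $L$ estimates converges, whatever its delay.
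\end{theorem}
\begin{pf}
(a) If the minimum in $m_L$ is $(L+1)q_1$, use Theorem~\ref{th:generic}(i) with $q=q_1+q_2$. Otherwise, use case (ii) with $q=n_u+q_2$. In both cases $q<n_y$, and Lemma~\ref{l:f}(a) bounds \eqref{main} by $L$. The resulting estimator is valid for $\cW(q_1,q_2)$. So $\ell(\cW(q_1,q_2))\le L$ by Theorem~\ref{th:exact}(c), and Theorem~\ref{th:exact}(b) applies.

(b) We adapt the block splitting behind the generalized Singleton bound \cite{ST}. With $\delta=n_y-q_1-q_2$, the hypothesis reads $\min\{q_1,L(n_u-q_1)\}+q_2\ge L\delta$. Fix $V\in\cW(q_1,q_2)$. Distribute $(L\delta-q_2)_+$ of its actuators as evenly as possible among $L$ blocks, and fill the blocks with its sensors. This gives disjoint $D_1,\dots,D_L\subseteq V$ of size $\delta$, each with at most $n_u-q_1$ actuators. Since also $\delta\le n_y-q_2$, there is a set $D_i'$ outside $V$ with as many actuators and as many sensors as $D_i$.

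The set $V\cup D_i'$ has $n_y$ channels, so it has a nonzero hidden mode $\xi$ at some finite $z_i$. We may assume that $z_i$ and $\xi$ are real, or that the real and imaginary parts of $\xi$ are independent. Indeed, a real hidden mode at a nonreal $z_i$ has $\xi,A\xi\in\im B_{V\cup D_i'}$, and so it is also hidden at $1$. Then $\xi_i(k):=\operatorname{Re}(z_i^k\xi)$ has norm between two positive multiples of $|z_i|^k$. It is a noise-free trajectory with $u=0$ and $y=0$, under an attack $\alpha_i$ supported in $V\cup D_i'$. Order the blocks by $|z_i|$ and rescale so that $|\xi_1(k)|\ge1$ and $|\xi_{i+1}(k)|\ge2|\xi_i(k)|$ for all $k$.

Let $a_0$ equal $-\alpha_i$ on $D_i$ for each $i$, and zero elsewhere. Let $x_0$ be a noise-free trajectory under $a_0$. Then $x_0+\xi_i$ has the same input and output under the attack $a_0+\alpha_i$, which is supported in $(V\setminus D_i)\cup D_i'\in\cW(q_1,q_2)$. The trajectories $x_0,x_0+\xi_1,\dots,x_0+\xi_L$ are as required.
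\end{pf}

The two conditions on $m_L$ are complementary for $L\le2$. For larger $L$, they leave a gap of $L-2$, which is less than the contribution $L+1$ of one attacked sensor. Within this gap, the list size of a given plant is still determined by Theorem~\ref{th:exact}.

\section{Conclusion}

We have determined how many estimates are needed to track the state of a linear system, without delay and with finite noise gain, when a constant set of actuators and sensors is attacked. Whenever a finite list exists, a bank of UIOs with a greedy selection rule attains the minimum, and the list can be ranked to serve nested budgets at once. For generic sensors and individually stabilizing actuators, the list size for $q<n_y$ attacked channels is at most $f_{n_y-q}(n_y)$, and this bound is sharp for $n>n_u\ge2$. The estimator does not reveal which entry is correct, and it still runs one observer per attack set.

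\end{document}
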